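# The Limits of Russian Dolls Search for Formwork Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benoist bounds the number of formwork junctions on a construction site by a fixed-charge flow relaxation, which he solves by Russian Dolls search: bounds on time intervals are proved by branch-and-bound and posted as cuts. We determine how far this method can be pushed on sites of $T$ days whose stock is bounded by a constant $A\ge 60$. Proving optimality takes $2^{\Theta(T)}$ leaves in the worst case. Below that threshold, and above a polynomial in $T$, the best search with $S$ leaves has a worst-case additive gap of $\Theta(T/\log S)$. These orders are unchanged if intervals are replaced by arbitrary weighted sets of arcs, or if branching on flow variables is allowed. The two changes together give exactly $2^{\Theta(\sqrt T)}$ and $\Theta(T/\log^2S)$. The lower bounds survive the addition of all valid inequalities for a single wall or a single formwork type.

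**Keywords.** Formwork Pairing, Russian Dolls, Branch-and-Bound, Lower Bounds, Fixed-Charge Multi-Commodity Flow

## 1. Introduction

The walls of a building are cast in formworks that travel from wall to wall, and labor is saved whenever several of them travel together. Benoist [2] introduced the resulting FORMWORK PAIRING PROBLEM (FPP) and a relaxation, $R$(FPP), which counts the pairs of walls between which something moves. This relaxation supplies his lower bounds and guides his best heuristic.

Plain branch-and-bound did not solve $R$(FPP) on real sites within a day. Benoist therefore adapted Russian Dolls search [10] to integer programming. He selects a set of arcs, proves a lower bound on the number of its active arcs, posts this bound as a cut, and moves on to another set. With time intervals as sets, all but one of his instances were solved within ten minutes. The scheme accepts any sets in any order, so one may ask how much a better choice could gain.

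We answer this question, up to constant factors, for long schedules with a bounded stock (the bound being at least 60). If branching is on the arc variables, intervals are already best possible in the worst case, even against arbitrary weighted sets. If the sets are intervals, branching on flows does not help either. Weighted sets combined with branching on flows do help: they square the length of the horizon that a given budget can handle, and they achieve no more than that. Every variant needs a superpolynomial number of leaves, although dynamic programming solves these instances in linear time.

The closest earlier result is due to Dey and Shah [7]. They show that lot-sizing over $n$ periods, also easy for dynamic programming, can require $2^{n/2-1}$ leaves. Dadush and Tiwari [5] give an exponential bound for another simple mixed-integer program. Both results concern a single tree, whereas a Russian Dolls search reuses the conclusion of each tree in all later ones. Exponential bounds with cuts are known for other problems, such as the traveling salesman problem [4]. We know of no earlier lower bound for Benoist's scheme, and of no tight trade-off between its size and its gap.

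Section 2 defines the searches and Section 3 builds the hard sites. Sections 4 and 5 prove the lower and upper bounds, which are brought together in Section 6. Logarithms are in base 2.

## 2. The Russian Dolls Search

### 2.1. Data and Linear Model

Each wall $w$ has a day $d(w)$ and needs $a_w[k]$ formworks of type $k$, with $a_w\neq0$. The stock $A[k]$ is the largest daily need of type $k$, and the total stock is $A=\sum_kA[k]$. The set $E$ contains an arc $u\to w$ for every two walls with $d(u)<d(w)$. A source before the first day and a sink after the last are joined to all walls and to each other.

The polytope $P$ of [2, §4.2] has variables $X$ and $Z$. Each $X^k$ is a nonnegative flow of value $A[k]$ from source to sink, of which exactly $a_w[k]$ units cross each wall $w$. Moreover,

$$X^k_e\le\min(a_u[k],a_w[k])\,Z_e,\qquad 0\le Z_e\le1\qquad(e=u\to w\in E).\tag{1}$$

Write $\Sigma(C)=\sum_{e\in C}Z_e$. The problem $R$(FPP) asks for $\mathrm{opt}$, the minimum of $\Sigma(E)$ over the integer points of $P$.

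We call an integer $X$ a *plan*. A plan splits into $A$ routes, one per formwork, and $\mathrm{opt}$ is the least number of arcs of $E$ used by a plan. Since network flow polytopes are integral, we have the following fact.

> **Integrality.** If $P$ remains nonempty after some variables are fixed to integers, it has an integer point with these values.

For fixed $A$, dynamic programming finds $\mathrm{opt}$ in time $O(T)$. Between two days, it suffices to remember which formworks are still unused and how the others are grouped by their last wall.

### 2.2. Dolls, Trees and Gaps

Each inner node of a *tree* branches on "$\xi\le b$ or $\xi\ge b+1$", for a variable $\xi$ and an integer $b$. A point *lies in* a leaf if it satisfies the constraints on the path to that leaf.

A *doll* is an inequality $\alpha Z\ge\beta$ with integer coefficients. A tree *proves* it on a polytope $Q$ if every point of $Q$ lying in a leaf has $\alpha Z>\beta-1$. Thus linear programming bounds may be rounded up.

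A *search* from $Q$ is a sequence of dolls, each with a tree proving it on $Q$ cut by the earlier dolls. Its *size* is the total number of leaves. It *refutes* $Q$ if its last doll is $0\ge1$. A search from $Q$ is also a search from any smaller polytope, and it never removes an integer point.

A search *certifies* the integer $B$ if it refutes

$$P\cap\{\Sigma(E)\le B-1\},\tag{2}$$

and its *gap* is then $\mathrm{opt}-B\ge0$. This covers the improvement cut of [2]. Indeed, if a search proves $\Sigma(E)\ge B$, with or without a cut $\Sigma(E)\le ub-1$ where $ub\ge B$, then the same trees certify $B$.

For a set $J$ of consecutive days, let $E_J$ be the set of arcs with both ends in $J$. Benoist uses the *interval dolls* $\Sigma(E_J)\ge\beta$. We call general dolls *weighted*. The final doll $0\ge1$ is always allowed.

### 2.3. Valid Inequalities

For each type $k$, consider the integer solutions $(X^k,Z)$ of the constraints of that type alone. For each wall, consider the nonnegative integer values on its incident arcs that satisfy (1) and the flow equations of that wall. Let $P^*$ be $P$ cut by every inequality valid for one of these sets. This includes the covering inequalities of [2, §4.3] and all lifted flow covers derived from one type or one wall.

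Our lower bounds hold with $P^*$ in place of $P$ in (2). Our upper bounds need only $P$.

## 3. Hard Sites

### 3.1. Definition

For $n\ge2$, the site $I_n$ has days $0,\dots,4n$. A *depot* $D_i$ is the only wall of day $4i$. The three days between $D_{i-1}$ and $D_i$ form *stage* $i$.

Stage $i$ has two walls $F_i,G_i$ and three *gadgets*, each with its own walls $u_1,u_2,u_3,v_1,v_2,v_3$. For $1\le i<n$ there are also two *buffers* of index $i$, each with its own walls $u_0,v_0$. The schedule is as follows.

- Day $4i-3$: $F_i$, the walls $u_2,u_3$, and the walls $u_0$ of index $i$.
- Day $4i-2$: the walls $u_1,v_3$.
- Day $4i-1$: $G_i$, the walls $v_1,v_2$, and the walls $v_0$ of index $i-1$.

The walls named $F$ or $u$ are *givers*, and those named $G$ or $v$ are *takers*. Each gadget has the two *optional arcs* and the seven *links* listed in Table 1. Each buffer of index $i$ has four links:

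$$u_0\to G_i,\qquad F_i\to v_0,\qquad u_0\to G_{i+1},\qquad F_{i+1}\to v_0 .\tag{3}$$

The *fixed arcs* are the links, the arcs from $D_{i-1}$ to the givers of stage $i$, the arcs from the takers of stage $i$ to $D_i$, and the arcs $D_{i-1}\to D_i$. Let $f$ be their number.

**Table 1.** Arcs of gadget $j$ of stage $i$, with the flows used in Section 3.2

| Arc | Kind | Flow of $\tau$ | Flow of $\sigma_j$ |
|---|---|---|---|
| $u_1\to v_1$ | optional | $p$ | $x$ |
| $u_3\to v_3$ | optional | $p$ | $1-x$ |
| $u_1\to G_i$ | link | $1-p$ | $1-x$ |
| $u_3\to G_i$ | link | $0$ | $x$ |
| $F_i\to v_1$ | link | $0$ | $1-x$ |
| $F_i\to v_3$ | link | $1-p$ | $x$ |
| $u_2\to v_1$ | link | $1-p$ | $0$ |
| $u_2\to v_2$ | link | $p$ | $0$ |
| $u_3\to v_2$ | link | $1-p$ | $0$ |

The set of fixed arcs is a union of 34 paths from $D_0$ to $D_n$. Each stage contains at most 25 links, and each of them extends to a path from $D_{i-1}$ to $D_i$; these need 25 paths. Four links jump over each inner depot $D_i$, and each extends to a path from $D_{i-1}$ to $D_{i+1}$; these need four paths for each parity of $i$. Gaps are filled with arcs between depots, and one last path visits only the depots.

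We allocate three kinds of formworks.

- Each of the 34 paths has its own type, with one unit on each of its walls.
- For $j=1,2,3$, type $\sigma_j$ has one unit on every $F_i$ and $G_i$, one on each of $u_1,u_3,v_1,v_3$ in gadget $j$ of every stage, and three on every depot.
- Type $\tau$ has one unit on every gadget or buffer wall. It has four units on each of $F_i$ and $G_i$, except three when $i\in\{1,n\}$. It has 15 units on $D_i$, except 17 when $i\in\{0,n\}$.

The stock is $34+9+17=60$, and no day has more than nine walls. A type with a single unit must follow its path, so **every point of $P$ has $Z=1$ on the fixed arcs**.

### 3.2. Fractional Solutions

Give each gadget numbers $x,y,p\in[0,1]$ such that

$$x+y\ge1,\qquad p\le x,\qquad p\le y.\tag{4}$$

The *output* $o_i$ of stage $i$ is the sum of its three numbers $p$. Define *levels* by $h_0=1$ and $h_i=h_{i-1}+o_i-1$. These data form a *setting* if all levels are in $[0,2]$ and $h_n=1$.

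**Proposition 1.** *Each setting defines a point of $P^*$ with $Z_{u_1\to v_1}=x$ and $Z_{u_3\to v_3}=y$ in each gadget, and with $Z=0$ on all arcs that are neither fixed nor optional. The point is integer if the setting is.*

**Proof.** Use the flows of Table 1. Give the two buffers of index $i$ the numbers $\eta=\min(h_i,1)$ and $\eta=h_i-\min(h_i,1)$. Each buffer carries $\eta$ units of $\tau$ on the first two arcs of (3), and $1-\eta$ on the last two.

For $1<i<n$, the flow of $\tau$ leaving $F_i$ and the flow of $\tau$ entering $G_i$ both equal
$$(3-o_i)+h_i+(2-h_{i-1})=4.$$
They equal 3 for $i\in\{1,n\}$, because $h_0=h_n=1$. Table 1 shows that all other amounts of $\tau$ and $\sigma_j$ leaving a giver or entering a taker are correct.

Givers draw their $\tau$ and $\sigma_j$ from the previous depot, and takers return them to the next. The givers of a stage hold 15 units of $\tau$, except 14 in stage 1 and 12 in stage $n$. The takers hold 15, except 12 in stage 1 and 14 in stage $n$. Sending three units along each of $D_0\to D_1$ and $D_{n-1}\to D_n$ therefore balances the depots. The whole stock enters at $D_0$ and leaves from $D_n$. Constraints (1) follow from (4), so the point is in $P$.

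Now write each $X^k$ as the mean of a random integer flow with the same wall throughputs. On an optional arc $e$, this flow is 0 or 1 and has mean at most $Z_e$. We can thus draw a 0/1 value of mean $Z_e$ that dominates it. Elsewhere $Z$ is already integer. This shows that the inequalities of type $k$ hold.

A wall meets at most one optional arc. Draw the 0/1 value of that arc first, and then the flow of each type conditionally on it. This shows that the inequalities of the wall hold. ■

From now on we identify a setting with its point.

### 3.3. Optimum

**Proposition 2.** *The optimum of $I_n$ is $f+4n$.*

**Proof.** In every stage, take $(x,y,p)=(1,1,1)$ in one gadget and $(1,0,0)$ in the other two. This setting costs $f+4n$.

For the converse, note that $D_n$ holds the whole stock, so no other wall sends flow to the sink. Likewise, no flow of $\sigma_j$ jumps over a depot.

Fix gadget $j$ of stage $i$. Let $C$ consist of the non-fixed arcs leaving $u_1,u_2,u_3$, together with $D_{i-1}\to v_1$, $D_{i-1}\to v_3$ and $v_3\to v_1$. On these arcs, (1) gives $Z_e\ge X^k_e$ for all $k$. We claim that every point of $P$ with $Z_{u_1\to v_1}\in\{0,1\}$ satisfies

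$$\Sigma(C)+X^\tau_{u_1\to G_i}+X^\tau_{u_3\to G_i}\ge2.\tag{5}$$

Suppose $Z_{u_1\to v_1}=0$. The walls $v_1,v_3$ receive two units of $\sigma_j$. At most one comes from $F_i$. None comes from $u_1$, which has the same day as $v_3$. Hence the arcs of $C$ that do not leave $u_1$ contribute at least 1. The unit of $\tau$ leaving $u_1$ contributes another 1.

Suppose $Z_{u_1\to v_1}=1$, so that this arc contributes 1. Of the three units of $\tau$ leaving $u_1,u_2,u_3$, at most two go to $v_1,v_2$. The rest uses other arcs counted in (5). This proves the claim.

For a buffer of index $i$, let $C$ be the set of non-fixed arcs leaving $u_0$. Every point of $P$ satisfies

$$\Sigma(C)+X^\tau_{u_0\to G_i}+X^\tau_{u_0\to G_{i+1}}\ge1.\tag{6}$$

All these sets $C$ are disjoint, and the walls $G_i$ receive $4n-2$ units of $\tau$ in total. Summing (5) and (6) shows that the non-fixed arcs cost at least $6n+2(n-1)-(4n-2)=4n$. ■

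## 4. Lower Bounds

Throughout this section we consider a search of size $S$ on $I_n$, and we put $\ell=\lceil\log S\rceil+2$.

### 4.1. Candidate Vectors

We describe a stage by the pairs $xy$ of its three gadgets, and use five patterns.

- The three *normal* patterns are the cyclic shifts of $(11,10,01)$. They cost 4. We give them output 1 by setting $p=1$ in the gadget $11$.
- The *hole* $(10,10,10)$ costs 3 and has output 0.
- The *surplus* $(11,11,10)$ costs 5 and allows output 1 or 2.

The midpoint of the hole and any normal pattern has pairs $(1,\frac12),(1,0),(\frac12,\frac12)$ in some order, so it allows output 1. Since (4) is convex, pairing holes with normal patterns gives the following fact.

> **Mixing.** An average of holes and normal patterns, in which holes have frequency $q$, allows every output from 0 to $\min(1,2-2q)$.

Given $m$ and $L$, put $g=\lfloor n/(m(L+1))\rfloor$ and choose $g$ disjoint *blocks* of consecutive stages. Each block consists of $m$ *segments* of $L$ stages, with one stage between any two consecutive segments. These $m-1$ separating stages get the surplus pattern. Stages outside the blocks get one fixed normal pattern.

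Let $H$ be the set of all vectors $Z$ obtained by placing exactly one hole in each segment and normal patterns on its other stages. Each block saves one arc, so every vector of $H$ costs $\mathrm{opt}-g$.

Suppose that the search has gap less than $g$. Then all of $H$ satisfies the cost constraint in (2). Let $U_r$ be the set of vectors of $H$ whose first violated doll is the $r$th. These sets partition $H$, because the last doll is $0\ge1$.

If doll $r$ is $\alpha Z\ge\beta$, then any average of vectors of $U_r$ satisfies the cost constraint, the earlier dolls, and $\alpha Z\le\beta-1$. Proposition 1 therefore yields the property that we shall contradict:

> (∗) No setting whose vector $Z$ is an average of vectors of $U_r$ lies in a leaf of tree $r$.

### 4.2. Branching on Arcs

The first bound uses averaging, in the spirit of the midpoint argument of [7].

**Proposition 3.** *A search on $I_n$ with weighted dolls that branches only on $Z$ has gap at least $\lfloor n/(3\ell)\rfloor$.*

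**Proof.** Take $m=\ell$ and $L=2$, and suppose that the gap is less than $g$. Each vector of $U_r$ lies in a leaf of tree $r$. So for some $r$, one leaf of that tree contains a set $U\subseteq U_r$ with $|U|\ge|H|/S>2^{1-m}|H|$. The average of $U$ lies in the same leaf. We complete it to a setting, which contradicts (∗).

Consider a block. In its $j$th segment, let $\varepsilon_j\le\frac12$ be the frequency in $U$ of the rarer position of the hole. If $\sum_j\varepsilon_j<\frac12$, more than half of $U$ would share the same $m$ hole positions, giving $|U|<2^{1-m}|H|$. Hence we can choose $\delta_j\in[0,2\varepsilon_j]$ with sum 1.

By mixing, the two stages of segment $j$ can be given outputs 1 and $\delta_j$. Give the surplus stages output 2. The level is then $\delta_1+\dots+\delta_j$ after segment $j$, and one more after the next surplus stage. It stays in $[0,2]$ and is back to 1 at the end of the block. Doing this in every block gives the setting. ■

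The same proof applies if the trees branch on arbitrary integer combinations of the variables $Z$.

### 4.3. Branching on Flows

A tree that branches on $X$ can fix the levels, so the preceding setting is no longer available. We show instead that the tree has to locate a hole, and that it usually cannot.

A *restriction* $\rho$ prescribes patterns to some stages of the segments. If it prescribes $\nu$ normal patterns and $\mu$ holes, its *weight* is $\omega(\rho)=3^{-\nu}(2/L)^{\mu}$. The fraction of $H$ that agrees with it is at most

$$3^{-\nu}L^{-\mu}=2^{-\mu}\omega(\rho).\tag{7}$$

The stages of the segments that $\rho$ does not prescribe are *free*. A nonempty set $U\subseteq H$ is *spread around* $\rho$ if all its members agree with $\rho$ and, for every restriction $\rho'$ of free stages, at most $\omega(\rho')|U|$ of them agree with $\rho'$.

**Proposition 4.** *Assume (∗). If some $U\subseteq U_r$ is spread around a restriction $\rho$ with fewer than $m$ holes, then $L\le3\log S+4$.*

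**Proof.** *Integer settings.* Let $s$ assign a normal pattern to every free stage. Together with $\rho$, this determines a vector $Z$, which we complete to an integer setting $\pi(s)$.

In each block, choose a segment in which $\rho$ has no hole. For a hole in an earlier segment, give output 2 to the surplus stage just after its segment. For a hole in a later segment, give output 2 to the surplus stage just before its segment. Give all other surplus stages output 1. The level then moves as $1,0,1$ or $1,2,1$ around each hole, and it does not depend on $s$.

Call a variable *sensitive* if it equals $x$, $y$, $p$, $1-x$ or $1-p$ for a gadget of a free stage, according to Proposition 1 and Table 1. Each sensitive variable takes both values 0 and 1 over the three normal patterns of its stage. No other variable of $\pi(s)$ depends on $s$.

*Reading stages.* Follow $\pi(s)$ down tree $r$. Whenever the path meets a branching "$\xi\le0$ or $\xi\ge1$" on a sensitive variable of an unread stage, *read* the pattern of that stage. Every other branching is decided by what has been read. In particular, any other threshold on a sensitive variable leaves all of $[0,1]$ on one side.

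A *history* is a possible sequence of reads with their outcomes. It is *final* if the path then reaches a leaf without another read. For uniformly random $s$, a history of $t$ reads has probability $3^{-t}$. If $R$ is the expected number of reads, then

$$\sum_{\text{final}}3^{-t}=1,\qquad\sum_{\text{not final}}3^{-t}=R.\tag{8}$$

Given the earlier reads, the move made at a read has probabilities $\frac13$ and $\frac23$, and hence entropy greater than $\frac23$. The earlier reads determine the earlier moves. By the chain rule, the leaf reached has entropy at least $\frac23R$. Thus $R\le\frac32\log S$.

*Counting $U$.* Apply the same reading procedure to each vector of $U$, stopping if a hole is read. Since $U$ is spread, at most $3^{-t}(2/L)|U|$ vectors are stopped just after a given non-final history of $t$ reads.

Let $V\subseteq U$ be the set of vectors following a given final history of $t$ reads, and suppose $V\ne\emptyset$. We claim that some unread free stage is a hole in more than half of $V$.

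Otherwise, take any $s$ with this history and modify $\pi(s)$ as follows. On each unread free stage, replace the pairs $xy$ by their averages over $V$, and keep output 1 by mixing. The result is a setting with the same levels, whose vector $Z$ is the average of $V$. Only sensitive variables of unread stages have changed, so it lies in the same leaf as $\pi(s)$. This contradicts (∗) and proves the claim.

Since $U$ is spread, the claim gives $|V|\le2\cdot3^{-t}(2/L)|U|$. Summing over all histories with (8), we get $1\le(2/L)(R+2)$. Hence $L\le2R+4\le3\log S+4$. ■

To find a spread set, we use a maximization argument known from communication complexity [8] and from sunflower bounds [1].

**Proposition 5.** *A search on $I_n$ that may branch on all variables has gap at least $\lfloor n/(3\ell^2)\rfloor$ with weighted dolls, and at least $\lfloor n/(9\ell)\rfloor$ with interval dolls.*

**Proof.** Take $L=3\ell-1>3\log S+4$, with $m=\ell$ in the first case and $m=3$ in the second. Suppose that the gap is less than $g$. It suffices to find a set as in Proposition 4.

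*Weighted dolls.* Some $U_r$ has at least $|H|/S$ members. Choose $\rho$ maximizing $|U|/\omega(\rho)$, where $U$ is the set of members of $U_r$ that agree with $\rho$. Weights multiply when restrictions of disjoint stages are combined, so $U$ is spread around $\rho$. The empty restriction shows that the maximum is at least $|H|/S$. By (7), it is at most $2^{-\mu}|H|$, where $\mu$ is the number of holes of $\rho$. Hence $\mu\le\log S<m$.

*Interval dolls.* Take the first $r$ with $U_r\ne\emptyset$. Then $U_r$ contains every vector of $H$ that violates doll $r$. A segment wholly inside or wholly outside an interval contributes the same amount for every vector of $H$. So violation of this doll depends on the patterns of at most two segments.

Let $\rho$ prescribe these segments as in one member of $U_r$. The set of all vectors of $H$ that agree with $\rho$ is contained in $U_r$. It is spread around $\rho$, since the other segments are chosen independently. Finally, $\rho$ has at most two holes. ■

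## 5. Upper Bounds

We now consider arbitrary sites of $T$ days and stock $A$. Hidden constants depend only on $A$. Each day has at most $A$ walls.

Let $\mathrm{opt}_J$ be the least number of arcs of $E_J$ used by a plan. If an interval $J$ is split into consecutive intervals $J_1,\dots,J_q$, then

$$\mathrm{opt}_J\le\sum_j\mathrm{opt}_{J_j}+A(q-1).\tag{9}$$

To see this, take a best plan for each $J_j$ and number its routes within each type. Let every formwork follow the route with its number during $J_j$, and use any plan outside $J$. The result is a plan, and at most $A$ of its arcs cross each boundary.

### 5.1. Interval Dolls

The *span* of an arc $u\to w$ is $d(w)-d(u)$. Branching on the shortest arcs first is enough to match the lower bound.

**Proposition 6.** *Let $Q\neq\emptyset$ be obtained from $P$ by fixing some flow variables, possibly none, to integers. Let $J$ have at most $L$ days, and let $\beta$ be the least number of arcs of $E_J$ used by a plan with the fixed values. There is a tree with $2^{O(L)}$ leaves, branching only on the $Z_e$ with $e\in E_J$, in which each leaf either contains no point of $Q$ or sets $\beta$ of these variables to 1.*

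**Proof.** Branch on the arcs of $E_J$ by nondecreasing span. Stop when the node is empty or $\beta$ arcs have been set to 1. By integrality, this happens at the latest when all these arcs are fixed.

Let $\Omega$ be the set of arcs set to 1 at an inner node. We claim that, for each $t\ge1$, it has at most $AL/t$ arcs of span at least $t$.

If it has any, all shorter arcs of $E_J$ are fixed. The node is nonempty, so it contains an integer point. The shorter arcs of $E_J$ used by this plan belong to $\Omega$. Each of its $A$ routes uses at most $L/t$ arcs of $E_J$ of span at least $t$. Hence
$$|\Omega|<\beta\le|\{e\in\Omega:\text{span of }e<t\}|+AL/t,$$
which proves the claim.

At most $A^2Lt$ arcs of $E_J$ have span in $[t,2t)$. A set of size $M$ has at most $(3M/k)^k$ subsets of size at most $k\le M$. So the number of possible sets $\Omega$ is at most

$$\prod_{t=1,2,4,\dots}(3At^2)^{AL/t}=2^{O(L)}.$$

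An inner node is determined by $\Omega$ and by its depth, which is at most $(AL)^2$. ■

**Proposition 7.** *For every integer $L\ge1$, some search with interval dolls, branching only on $Z$, has size at most $T\,2^{O(L)}$ and gap at most $A(\lceil T/L\rceil-1)$.*

**Proof.** Split the schedule into $\lceil T/L\rceil$ intervals of at most $L$ days. Prove $\Sigma(E_J)\ge\mathrm{opt}_J$ for each of them by Proposition 6. One more leaf certifies the sum of these bounds, and (9) bounds the gap. ■

### 5.2. Weighted Dolls

Weights allow a search to treat cases one after another. The next statement adapts to dolls a technique of Cook, Coullard and Turán [3], developed further in [5].

**Proposition 8.** *Let $\gamma Z\ge\delta$ have integer coefficients and hold on a polytope $Q$. If $Q\cap\{\gamma Z=\delta\}$ has a refutation of size $S$, then some search from $Q$ of size $S$ ends with $\gamma Z\ge\delta+1$.*

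**Proof.** Keep the trees. In order, replace each doll $\alpha Z\ge\beta$ except the last by
$$\alpha Z+\lambda(\gamma Z-\delta)\ge\beta,$$
with a large integer $\lambda$. This changes nothing on the hyperplane $\gamma Z=\delta$.

The part of the current polytope lying in a leaf has finitely many vertices. Those on the hyperplane have $\alpha Z>\beta-1$, and the others have $\gamma Z>\delta$. So the tree proves the new doll when $\lambda$ is large enough.

No point of the final polytope that lies in a leaf of the last tree is on the hyperplane. That tree therefore proves $\gamma Z\ge\delta+1$. ■

**Proposition 9.** *For every integer $L\ge1$, some search with weighted dolls, branching on all variables, has size at most $T^{O(1)}2^{O(L)}$ and gap at most $A(\lceil T/L^2\rceil-1)$.*

**Proof.** As in Proposition 7, it suffices to prove $\Sigma(E_J)\ge\mathrm{opt}_J$ within this size, for an interval $J$ of at most $L^2$ days.

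Split $J$ into $q\le L$ *pieces* $J_1,\dots,J_q$ of at most $L$ days, and put $b_j=\mathrm{opt}_{J_j}$. Let $\varphi_j$ be the sum of $Z$ over the arcs of $E_J$ that end in $J_j$, so that $\Sigma(E_J)=\sum_j\varphi_j$. First post all the dolls $\varphi_j\ge b_j$ by Proposition 6, and call the resulting polytope $Q$.

A *profile* is an integer vector $s$ with $s_j\ge b_j$ for all $j$ and $\sum_js_j<\mathrm{opt}_J$. By (9), there are at most $\binom{AL+L}{L}=2^{O(L)}$ profiles.

*Refuting one profile.* We refute $P\cap\{\varphi=s\}$ with a single tree.

To *freeze* a boundary between days is to branch until all flows on arcs crossing it are fixed, including source and sink arcs. Treat these variables in turn, trying the values $0,1,2,\dots$ Since they sum to $A$, a node is empty after $A+1$ branches of the form "$\ge$". So the number of leaves is polynomial in the number of variables to be fixed. Whenever no plan has the frozen values, the node is empty by integrality and we stop there.

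Freeze both ends of $J$, using $T^{O(1)}$ leaves. From then on, freezing a boundary inside $J$ involves only $O(L^4)$ new variables.

Call a run of consecutive pieces *deficient* if every plan with the frozen values uses more arcs of $E_J$ ending in the run than the sum of the $s_j$ over the run. The whole of $J$ is deficient, since $\sum_js_j<\mathrm{opt}_J$.

Given a deficient run with frozen ends, divide its pieces into two halves and freeze the boundary between them. Every arc incident with a wall of one half either lies inside that half or has its flow frozen. The flows inside the two halves can therefore be chosen independently, so one half is deficient. Continue with that half. After at most $\lceil\log L\rceil$ steps we reach a deficient piece $J_j$.

Let $\kappa\le A$ be the number of arcs of $E_J$ that enter $J_j$ from earlier days with nonzero frozen flow. Branch on their variables $Z$; the sides $Z=0$ are empty. Then apply Proposition 6 to $J_j$ and the frozen values. Deficiency means that $\kappa+\beta>s_j$, so no leaf contains a point of $P$ with $\varphi_j=s_j$. The tree has $T^{O(1)}L^{O(\log L)}2^{O(L)}=T^{O(1)}2^{O(L)}$ leaves.

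*Going through the profiles.* Fix an integer $v$ with $\sum_jb_j\le v<\mathrm{opt}_J$. By downward induction on $j$, we refute

$$Q\cap\{\Sigma(E_J)=v,\ \varphi_1=s_1,\dots,\varphi_j=s_j\}\tag{10}$$

for all integers $s_i\ge b_i$ with $\sum_{i\le j}s_i+\sum_{i>j}b_i\le v$.

For $j=q$, use the tree above. For $j<q$, start from the bound $\varphi_{j+1}\ge b_{j+1}$. The induction hypothesis and Proposition 8 raise this bound by one. Repeat until the lower bounds on the $\varphi_i$ sum to more than $v$, at which point one leaf completes the refutation.

The case $j=0$ and Proposition 8 now raise the bound on $\Sigma(E_J)$ from $\sum_jb_j$ to $\mathrm{opt}_J$, one unit at a time. Every prefix in (10) extends to a profile, and $v$ takes at most $AL$ values. So $2^{O(L)}$ sets (10) are refuted, each once. Proposition 8 adds no leaves, which gives the stated size. ■

This is an existence statement about the number of leaves. The weights it produces may be very large.

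## 6. Worst-Case Results

Table 2 gives the resulting orders for the four kinds of search.

**Table 2.** Worst case of the best search, in the ranges of Proposition 10

| Dolls | Branching | $\theta$ | Gap with $S$ leaves | Leaves for gap 0 |
|---|---|---|---|---|
| Intervals | $Z$ | 1 | $\Theta(T/\log S)$ | $2^{\Theta(T)}$ |
| Weighted | $Z$ | 1 | $\Theta(T/\log S)$ | $2^{\Theta(T)}$ |
| Intervals | $Z$ and $X$ | 1 | $\Theta(T/\log S)$ | $2^{\Theta(T)}$ |
| Weighted | $Z$ and $X$ | 2 | $\Theta(T/\log^2S)$ | $2^{\Theta(\sqrt T)}$ |

For a given row, let $\Delta(T,S)$ be the maximum, over sites with at most $T$ days and stock at most $A$, of the smallest gap of a search of size at most $S$.

**Proposition 10.** *Fix $A\ge60$. There is a constant $c$ such that, for all $T\ge c$ and $S\ge T^c$, and for each row of Table 2,*

$$\Delta(T,S)=\Theta\!\left(\frac{T}{(\log S)^\theta}\right)\ \text{ if }(\log S)^\theta\le T/c,\qquad\quad\Delta(T,S)=0\ \text{ if }(\log S)^\theta\ge cT.$$

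*The same holds with $P^*$ in place of $P$.*

**Proof.** For the lower bounds, apply Propositions 3 and 5 with $n=\lfloor(T-1)/4\rfloor$. For the upper bounds, apply Propositions 7 and 9 with $L=\lfloor\varepsilon\log S\rfloor$, where $\varepsilon>0$ is a small constant. The size is at most $T^{O(1)}\sqrt S\le S$. The gap is at most $AT/L^\theta$, and it is zero when $L^\theta\ge T$. ■

## 7. Conclusion

On sites of bounded stock, Benoist's intervals achieve the best worst-case order available to any Russian Dolls search that branches on arcs. Weights and branching on flows improve this order only when used together. One intermediate case is left open: for arbitrary unweighted sets of arcs with branching on flows, our bounds only place the gap between the orders $T/\log^2S$ and $T/\log S$.

The obstacle on the sites $I_n$ is that a doll says nothing about flows. Each inequality (5) contains two flow variables and is proved by a single branching. If such inequalities could be posted, $6n+1$ leaves would prove optimality. This suggests trying dolls that include flow terms, much as the method of [9] combines Russian Dolls with bounds recorded for given boundary values.

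## References

[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang. *Improved bounds for the sunflower lemma*. Annals of Mathematics 194, 2021.

[2] T. Benoist. *Towards optimal formwork pairing on construction sites*. RAIRO Operations Research 41, 2007.

[3] W. Cook, C. R. Coullard and G. Turán. *On the complexity of cutting-plane proofs*. Discrete Applied Mathematics 18, 1987.

[4] W. Cook and M. Hartmann. *On the complexity of branch and cut methods for the traveling salesman problem*. In Polyhedral Combinatorics, DIMACS Series 1, 75–82, 1990.

[5] D. Dadush and S. Tiwari. *On the complexity of branching proofs*. In Proc. of the 35th Computational Complexity Conference, 2020. arXiv:2006.04124.

[6] S. S. Dey, Y. Dubey and M. Molinaro. *Lower bounds on the size of general branch-and-bound trees*. arXiv:2103.09807, 2021. (Further single-tree bounds, extending those of [5].)

[7] S. S. Dey and P. Shah. *Lower bound on size of branch-and-bound trees for solving lot-sizing problem*. Operations Research Letters 50, 2022. arXiv:2112.03965.

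[8] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. *Rectangles are nonnegative juntas*. SIAM Journal on Computing 45, 2016.

[9] M. Sanchez, D. Allouche, S. de Givry and T. Schiex. *Russian Doll Search with tree decomposition*. In Proc. of IJCAI, 2009.

[10] G. Verfaillie, M. Lemaître and T. Schiex. *Russian Doll Search for solving constraint optimization problems*. In Proc. of AAAI-96, 181–187, 1996.
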